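\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\rank}{rank}

\title{Decoding complexity of arbitrary codes near capacity:\\
a tight bound for soft outputs and noisy multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider binary-input symmetric channels whose log-likelihood ratio has a density bounded below on some interval, such as the Gaussian channel. The decoder receives the log-likelihood ratios and may run any algorithm built from the four arithmetic operations and comparisons. Additions, scalings and all digital processing are exact and free. Each product or quotient suffers an independent random relative error of size $\eps^a$, where $\eps$ is the gap from capacity. For $1/2<a<1$, we show that the least number of operations per bit is $\Theta(\log\log\frac1\eps)$. The lower bound holds for every code of length at least $\eps^{-2}$, linear or not. In this model, therefore, no code achieves capacity with bounded decoding complexity. For $a<1/2$ the complexity rises to $(\log\frac1\eps)^{1-o(1)}$. The lower bounds do not cover exact multiplication.
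\end{abstract}

\section{Introduction}
Khandekar and McEliece \cite{km} asked how the decoding effort per bit must grow as the gap $\eps$ between rate and capacity shrinks. On the binary erasure channel it need not grow at all: Pfister, Sason and Urbanke \cite{psu} reach capacity at bounded cost per bit, using codes with accumulators.

Grover \cite{grover} asked whether the same is possible on other channels. He observed that predicting a code bit from a small neighborhood lowers the entropy of the channel output, and hence the rate. This gave a bound of order $\log\frac1\eps$ for LDPC, LDGM and systematic codes under plain message passing. Codes with accumulators escaped the argument. Later bounds concern the number of iterations for particular ensembles \cite{sw}, or the size of decoding neighborhoods for arbitrary codes \cite{sg}. These do not control total work, since a serial algorithm can build large neighborhoods with a few operations per bit. Indeed, Wang and Duursma \cite{wd} decode pruned polar codes on discrete symmetric channels with only $O(\log\log\frac1\eps)$ operations per bit.

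Could a better code, or an algorithm unrelated to message passing, bring this down to a constant? We know of no published lower bound on the operation count that diverges as $\eps\to0$ and applies to arbitrary codes and general arithmetic decoders.

We prove such a bound for channels with soft outputs, when the decoder starts from log-likelihood ratios and its multiplications and divisions have independent relative errors of size $\eps^a$ with $a<1$. The bound is $\Omega(\log\log\frac1\eps)$ operations per bit. It is attained when $a>1/2$. When $a<1/2$, Grover's order $\log\frac1\eps$ is necessary for all codes, up to a factor $\log\log\frac1\eps$.

Like Grover's proof, ours starts from the fact that the output of a good code is nearly i.i.d. This forces the information density $\sum_i(x_iy_i-\ln\cosh y_i)$ to be almost constant on the outputs that follow one branch of the decoder. We deduce that the derivatives of the decoder's computation must reproduce the gradient $x-\tanh y$. A short algebraic computation can do this only on a tiny set.

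The plan of differentiating a computation and then bounding its degree is due to Strassen \cite{strassen} and Baur and Strassen \cite{bs}. Ben-Or \cite{benor} applied degree bounds to computation trees, and Cucker and Grigoriev \cite{cg} to approximate computation. The difficulty here is that a decoder computes no prescribed function and may err on half of its inputs. We overcome it with an integration by parts of the kind used by Mermin \cite{mermin}, carried out in the logarithmic barrier metric of interior-point methods \cite{nn}. The last step follows the idea of the determinant method of Bombieri and Pila \cite{bp}.

Section~\ref{sec:notation} defines the model. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} gives the matching construction. Section~\ref{sec:conclusions} describes what remains open.

\section{Notation and Definitions}
\label{sec:notation}
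Information is measured in nats. The channel $W$ is memoryless and symmetric, with input $x\in\{\pm1\}$ and capacity $C$. We identify its output $y$ with half the log-likelihood ratio, which we assume finite. If $Q$ is the output law under a uniform input, then
\begin{equation}
\label{eq:channel}
W(dy|x)=e^{xy-\ln\cosh y}\,Q(dy).
\end{equation}
The channel is \emph{soft} if $Q$ dominates a positive multiple of Lebesgue measure on some interval. The binary-input Gaussian channel is soft, and there $y$ is a constant multiple of the received sample. A code of length $n$ and rate $R$ is any map from $e^{nR}$ equally likely messages to $\{\pm1\}^n$.

A \emph{decoder with noise level $u$} is a finite rooted tree whose leaves are labeled by messages. The variables available at a node are $y_1,\dots,y_n$ and those created above it. A \emph{form} is an affine function of these variables with arbitrary real coefficients. There are two kinds of internal node.
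\begin{itemize}
\item A \emph{comparison} has two children, and branches on whether a given form is nonnegative.
\item An \emph{arithmetic node} has one child. From two given forms $p,p'$ it creates the variable $z=e^{u\xi}pp'$ or $z=e^{u\xi}p/p'$, where $\xi$ is a fresh standard normal variable. Division by zero counts as a decoding error.
\end{itemize}
The cost is the height $T$ of the tree. Linear operations are thus exact and free. So is any processing of earlier comparison results, including table look-up, since the tree is arbitrary.

Let $\chi_u(\eps)$ be the infimum of $T/n$ over all codes with $n\ge\eps^{-2}$ and $R\ge C-\eps$, and all decoders with noise level $u$ and block error probability at most $1/2$.

Throughout, $K=\ln(1/\eps)$ and $\eps$ is sufficiently small. The letter $c$ denotes a large constant that depends only on the channel and may change from line to line. Norms are Euclidean or operator norms unless marked otherwise, and $\|\cdot\|_F$ is the Frobenius norm.

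\section{Lower bounds on the decoding complexity}
\label{sec:lower}
\begin{theorem}
\label{thm:main}
Let the channel be soft and fix $a<1$. For all small $\eps$ and all $\eps^a\le u\le1$,
\[
\chi_u(\eps)\ge c^{-1}\ln\ln\frac1\eps .
\]
\end{theorem}

\begin{theorem}
\label{thm:coarse}
Let the channel be soft and fix $a<1/2$. There is $c_a$, depending on $a$ and the channel, such that for all small $\eps$ and all $\eps^a\le u\le1$,
\[
\chi_u(\eps)\ge c_a^{-1}\,\frac{\ln(1/\eps)}{\ln\ln(1/\eps)} .
\]
\end{theorem}

Fix a code and a decoder as in the definition of $\chi_u(\eps)$, with $\eps\le u\le 1$. We may assume $T\le nK$. Put $N=2n+3T$.

\subsection{The cells of a decoder}
We first alter the tails of the errors. Let $h$ be smooth and even, with $h(g)=g^2/2$ for $|g|\le K$, and with $0\le h''\le1$ and $|h'|\le K+1$ everywhere. The probability density $\psi\propto e^{-h}$ satisfies $\psi(g)\le e^{-|g|}$. It is also at least $(1+e^{-K^2/2})^{-1}$ times the normal density. From now on the errors $\xi$ have density $\psi$. The decoder is then still correct with probability at least $\frac12e^{-\eps^2n}$.

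Next, write $Q$ as a mixture in which one component is uniform on an interval $I=(b_0,b_1)$ of length at most one. Mark a coordinate as \emph{open} if it is drawn from this component. Equation \eqref{eq:channel} extends the channel to marked outputs. Let $O$ be the set of open coordinates and $n_0=|O|$. The \emph{context} consists of $O$ and the outputs outside $O$.

Under either input, a coordinate is open with probability at least some constant $2\theta>0$. Say that a run \emph{succeeds} if the decoder is correct and $n_0\ge\theta n$. By the Chernoff bound and $\eps^2n\ge1$, the probability $P_s$ of success satisfies
\begin{equation}
\label{eq:success}
P_s\ge\tfrac12e^{-\eps^2n}-e^{-\theta n/4}\ge e^{-2\eps^2n}.
\end{equation}
Let $\PP$ be the law of this experiment. Let $\QQ$ be the law when the marked outputs are instead i.i.d.\ with law $Q$.

Fix a context and a leaf. From here on, $y\in I^O$ denotes the vector of open outputs, and $x$ denotes the leaf's codeword, restricted to $O$ where appropriate. Go down the path to the leaf and remove the forms that are identically zero, as follows. Delete a comparison of such a form. Replace a product or quotient with such a factor or numerator by $0$. Discard the leaf if it divides by such a form. Let $z_1,\dots,z_m$ be the remaining created variables, and let $\zeta=(y,z)$. When the arithmetic on this path is carried out, $\zeta$ has a density, so the remaining forms are almost surely nonzero.

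List the following forms as \emph{registers} $r_j$: the forms $y_i-b_0$ and $b_1-y_i$ for $i\in O$, each compared form, and the two operands and the result of each arithmetic node. Repeated forms are listed separately. There are at most $N$ registers. Put $\ell_j=\ln|r_j|$. At the $k$th arithmetic node, the error $u\xi_k$ equals
\[
\Phi_k=\ln|z_k|-\ln|p_k|\mp\ln|p'_k| .
\]
Thus $\Phi=B\ell$, where each row of $B$ has three entries $\pm1$ and the rows have disjoint supports.

A \emph{cell} $S$ consists of a context, a leaf and the signs of all registers. The signs define an open polyhedron $\Omega$ in $\zeta$-space. Let
\[
U=\sum_{i\in O}(x_iy_i-\ln\cosh y_i),\qquad
H=-sU+\sum_{k=1}^m\bigl[h(\Phi_k/u)+\ln|z_k|\bigr],
\]
and for $0\le s\le1$ let $\nu_s$ be the law on $\Omega$ with density proportional to $e^{-H}$. Given $S$, the law of $\zeta$ is $\nu_0$ under $\QQ$. It is $\nu_1$ if the leaf's codeword is sent.

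Finally, with the errors held fixed, $z$ is a rational function of $y$. Let $G=\partial\ell/\partial y$ be the resulting total Jacobian. It has one row per register and $n_0$ columns.

\subsection{Bound on the variance of the information density}
Define a third law $\PP^\circ$. Draw $S$ from $\PP$ conditioned on success, draw $s$ with density $2s$ on $[0,1]$, and draw $\zeta$ from $\nu_s$.

\begin{lemma}
\label{lem:variance}
We have $\E^\circ\Var_{\nu_s}(U)\le c\eps n$. Moreover, $\PP^\circ\le e^{3n}\QQ$ as laws of $(S,\zeta)$.
\end{lemma}
\begin{IEEEproof}
Let $\imath$ be the sum of $x_iy_i-\ln\cosh y_i$ over all $n$ coordinates, and put $L(S)=\E_\QQ[e^{\imath}\,|\,S]\le2^n$. A star denotes conditioning on success. The law of $S$ under $\PP^*$ has density
\[
\mathbf 1\{n_0\ge\theta n\}\,L(S)/(P_se^{nR})
\]
with respect to $\QQ$. Since divergence is nonnegative, $\E^*\ln L\ge nR+\ln P_s$. Since $\imath-U$ is constant on a cell,
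\[
\E^*D(\nu_1\|\nu_0)=\E^*\imath-\E^*\ln L\le\E^*(\imath-nC)+\eps n+2\eps^2n .
\]
For the transmitted codeword, the terms of $\imath$ are i.i.d., with mean $C$, finite variance and upper bound $\ln2$. Hence $\E e^{\eps(\imath-nC)}\le e^{c\eps^2n}$. Jensen's inequality and \eqref{eq:success} give
\[
\eps\,\E^*(\imath-nC)\le\ln(1/P_s)+c\eps^2n\le c\eps^2n .
\]
The first claim follows from the identity $D(\nu_1\|\nu_0)=\int_0^1s\Var_{\nu_s}(U)\,ds$. For the second, $U$ varies by at most $2n$ on $I^O$, so $\nu_s\le e^{2n}\nu_0$. Also $2^n/P_s\le e^n$.
\end{IEEEproof}

\subsection{From the variance to the gradient}
The next lemma takes the place of the Baur--Strassen theorem. It says that a small variance of $U$ forces its gradient to be a small combination of the rows of $G$.

\begin{lemma}
\label{lem:gradient}
Fix a cell and $s$. Put $V=\Var_{\nu_s}(U)$ and $\omega=KV/u+\sqrt{nV}$. There is a vector-valued function $\alpha$ on $\Omega$ such that $x-\tanh y=G^{\sf T}\alpha$ everywhere and, under $\nu_s$,
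\[
\E\|\alpha\|^2\le c\,\omega,\qquad
\E\tr\bigl[(G^{\sf T}G)^{-1}\bigr]\le cK\sqrt{N\omega/u}.
\]
\end{lemma}
\begin{IEEEproof}
Derivatives are taken in the coordinates $\zeta$, in which every register is affine. Let $A$ have rows $\nabla r_j/r_j$. It is injective, because the $y_i-b_0$ and the $z_k$ are registers. Define
\[
\Sigma=\mathrm{Id}+B^{\sf T}B/u,\qquad M=A^{\sf T}\Sigma A,\qquad
v=M^{-1}\nabla U,\qquad q=\langle\nabla U,v\rangle,\qquad\alpha=Av .
\]
Then $\|\Sigma\|\le4/u$ and $q=\|\alpha\|^2+\|B\alpha\|^2/u$. Since $|I|\le1$, every vector $w$ satisfies $w^{\sf T}Mw\ge\|w_y\|^2$, where $w_y$ is its $y$-part. In particular, $q\le\|\nabla U\|^2\le4n$.

\emph{Relation to $G$.} Let $Y=\partial\zeta/\partial y$ at fixed errors. Then $G=AY$ and $BG=0$. Applying $Y^{\sf T}$ to $\nabla U=A^{\sf T}\Sigma\alpha$ gives $x-\tanh y=G^{\sf T}\alpha$. Also $Y^{\sf T}MY=G^{\sf T}G$. The general inequality $M^{-1}\succeq Y(Y^{\sf T}MY)^{-1}Y^{\sf T}$ therefore shows that the $y$-block of $M^{-1}$ satisfies
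\begin{equation}
\label{eq:block}
(M^{-1})_{yy}\succeq(G^{\sf T}G)^{-1}.
\end{equation}

\emph{Derivative of $v$.} The derivative of $A$ in the direction $w$ is $-\diag(Aw)A$. Differentiate $Mv=\nabla U$, and write $v'$ for the Jacobian of $v$. With $\tilde A=AM^{-1/2}$ we obtain
\[
M^{1/2}v'M^{-1/2}=M^{-1/2}\nabla^2U\,M^{-1/2}+\Gamma,\qquad
\Gamma=\tilde A^{\sf T}\diag(\Sigma\alpha)\tilde A+(\Sigma\tilde A)^{\sf T}\diag(\alpha)\tilde A .
\]
The first term has Frobenius norm at most $\sqrt n$. Since $\tilde A^{\sf T}\Sigma\tilde A=\mathrm{Id}$, we have $\|\tilde A\|\le1$ and $\|\Sigma\tilde A\|\le2/\sqrt u$. Also $\|\alpha\|\le\sqrt q$ and $\|\Sigma\alpha\|\le2\sqrt{q/u}$. Hence
\begin{equation}
\label{eq:trace}
\|\Gamma\|_F\le4\sqrt{q/u},\qquad\tr(v'^2)\le2n+32q/u .
\end{equation}

\emph{Derivatives of $H$.} The first and second derivatives of $\ell_j$ along the vector $v$ are $\alpha_j$ and $-\alpha_j^2$. The bounds on $h'$ and $h''$ give
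\begin{align}
\label{eq:H1}
|\langle\nabla H,v\rangle|&\le q+(K+1)\sqrt N\,\|B\alpha\|/u+\sqrt N\,\|\alpha\|\le cK\sqrt{Nq/u},\\
\label{eq:H2}
v^{\sf T}\nabla^2H\,v&\le\|v_y\|^2+\|B\alpha\|^2/u^2+(K+1)\|\alpha\|^2/u\le cKq/u .
\end{align}

\emph{Integration by parts.} For a smooth vector field $w$, put $\delta w=\operatorname{div}w-\langle\nabla H,w\rangle$. If $Aw$ and $\delta w$ are bounded on $\Omega$, then $\E\,\delta w=0$. To see this, multiply $w$ by $\phi(\ell/t)$, where $\phi$ is a smooth compactly supported function equal to one near the origin. The product has compact support in $\Omega$, and the extra term is $O(1/t)$ as $t\to\infty$.

This applies to the fields $v$, $Uv$, $(\delta v)v$ and $v'v$. Indeed, at any point choose linear coordinates in which $M$ is the identity at that point. There the derivatives of $\ell$ and $U$ of each order are bounded by constants independent of the point. Hence so are $v$ and the first two derivatives of $v$ and $H$.

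The fields $v$ and $Uv$ give $\E q=-\E[(U-\E U)\,\delta v]$. Direct differentiation gives
\[
\langle v,\nabla\delta v\rangle=\delta(v'v)-\tr(v'^2)-v^{\sf T}\nabla^2H\,v ,
\]
so the other two fields give $\E(\delta v)^2=\E[\tr(v'^2)+v^{\sf T}\nabla^2H\,v]$. By Cauchy--Schwarz, \eqref{eq:trace} and \eqref{eq:H2},
\[
(\E q)^2\le cV\,(n+K\,\E q/u).
\]
Thus $\E\|\alpha\|^2\le\E q\le c\,\omega$.

For the last claim, write $\E\,\delta v=0$ as
\[
\E\sum_{i\in O}\sech^2(y_i)\,(M^{-1})_{ii}=\E\bigl[\tr\Gamma-\langle\nabla H,v\rangle\bigr].
\]
On the left, use \eqref{eq:block} and the fact that $\sech^2$ is bounded below on $I$. On the right, use $|\tr\Gamma|\le\sqrt N\|\Gamma\|_F$, \eqref{eq:trace} and \eqref{eq:H1}.
\end{IEEEproof}

\subsection{Bound on the minors of $G$}
In this subsection and the next, fix a context and a leaf. Carry out the arithmetic on the path regardless of how the comparisons turn out, with $y$ uniform on $I^O$.

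\begin{lemma}
\label{lem:minor}
For every $\Delta>0$, the probability over $y$ and the errors that $G$ has a minor of absolute value at least $\Delta$ is at most $(cK)^N\Delta^{-1/2}$.
\end{lemma}
\begin{IEEEproof}
Assume $\Delta\ge1$. A \emph{pattern} specifies the sign of every $r_j$ and every integer $\lfloor\ell_j\rfloor$.

Fix a pattern, $k$ rows and $k$ columns of $G$, the errors, and the coordinates of $y$ outside these columns. The chosen $\ell_j$ lie in a unit cube. Prescribing their values gives $m$ quadratic and $k$ linear equations in $m+k$ unknowns. By B\'ezout's theorem, these have at most $2^m$ nondegenerate solutions. By the area formula, the absolute value of the minor has integral at most $2^m$ over the pattern. Markov's inequality and a union bound over rows and columns now show that the event in the lemma has probability at most $c^N/\Delta$ within each pattern.

Let $\pi$ denote the probability of a pattern, and put $\sigma=1/K$. The total probability is at most
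\[
\sum\min(\pi,c^N/\Delta)\le c^N\Delta^{-1/2}\sum\pi^\sigma .
\]
It remains to show that $\sum\pi^\sigma\le(cK)^N$. Reveal the pattern one register at a time. We maintain a convex set $\mathcal K$, initially $I^O$, and assign a weight to each outcome.

Suppose first that $r$ is a form in the existing variables. Each outcome replaces $\mathcal K$ by a convex piece, and its weight is the relative volume of that piece. Under the uniform law on $\mathcal K$, we have $\Pr(|r|\le t\,\E|r|)\le ct$ with an absolute constant \cite{cw}. Together with Markov's inequality, this bounds the weight of an outcome with $\lfloor\ln|r|\rfloor=j$ by $ce^{-|j-j_0|}$, where $j_0=\lfloor\ln\E|r|\rfloor$.

Suppose next that $r$ is a result $z$ with operands $p,p'$. Its sign is already determined. Put $j_0=\lfloor\ln|p|\rfloor\pm\lfloor\ln|p'|\rfloor$. The outcome $j$ confines $z$ to an interval of length $(e-1)e^j$, on which $|\Phi|\ge|j-j_0|-2$. The conditional density of $z$ on this interval is
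\[
\psi(\Phi/u)/(u|z|)\le(c/u)\,e^{-|j-j_0|}e^{-j}.
\]
Replace $\mathcal K$ by its product with the interval, and assign the weight $e^{-|j-j_0|}$.

By induction, the density of $\zeta$ on the final set $\mathcal K$ is at most $(c/u)^m/\mathrm{vol}(\mathcal K)$ times the product of the weights. So $\pi$ is at most $(c/u)^m$ times that product. At each step, the $\sigma$th powers of the weights sum to at most $c/\sigma$. Hence $\sum\pi^\sigma\le(c/u)^{\sigma m}(c/\sigma)^N\le(cK)^N$, since $u\ge\eps$.
\end{IEEEproof}

\subsection{Bound on algebraic approximation of the gradient}
We use two facts about complex affine varieties. The degrees of the irreducible components of a set defined by $k$ equations of degree at most two sum to at most $2^k$ \cite[Ch.~8]{bcs}. The polynomials of degree at most $e_0$, restricted to an irreducible variety $\mathcal V$ of dimension $r$, form a space of dimension at most $\deg(\mathcal V)\binom{e_0+r}{r}$ \cite{chardin}.

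\begin{lemma}
\label{lem:tanh}
Fix the errors and a set $J$ of at most $n_0/6$ registers. Let $d\ge c$ be an integer and $0<\eta\le e^{-d^5}$. The probability that $x-\tanh y$ lies within distance $\eta\sqrt{n_0}$ of the span of the rows $J$ of $G$ is at most $c^Nd^{-n_0/2}$.
\end{lemma}
\begin{IEEEproof}
\emph{The variety.} Write the $k$th arithmetic node as $f_k=0$, where $f_k$ is $z_k-e^{u\xi_k}p_kp'_k$ or $z_kp'_k-e^{u\xi_k}p_k$. With new unknowns $\gamma,\beta,t$, put $\mathcal L=\sum_{j\in J}\gamma_jr_j+\sum_k\beta_kf_k$ and consider the system
\[
f=0,\qquad\partial_z\mathcal L=0,\qquad t=x-\partial_y\mathcal L .
\]
It has $2m+n_0$ equations of degree at most two. Where the divisors are nonzero, $\partial_zf$ is triangular and invertible. There the solutions form the graph of a rational function of $(y,\gamma)$. The closure $\mathcal V$ of this graph is an irreducible component, with
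\[
n_0\le\dim\mathcal V\le7n_0/6,\qquad\deg\mathcal V\le2^{2m+n_0}.
\]
By the chain rule, $x-t$ runs over the span of the rows $J$ of $G$ as $\gamma$ varies. So each $y$ in the event has a real point of $\mathcal V$ above it, with $t=t(y)$, such that $|t_i-\tanh y_i|\le3\eta$ on a set $F$ of at least $8n_0/9$ coordinates.

\emph{Interpolation in one coordinate.} Take a grid $g_l=g_0+l\tau$ in $I$, where $0\le l<d^2$ and $\tau=|I|/d^2$. Consider the $d^2$ polynomials in two scalar variables
\[
\binom{(g-g_0)/\tau}{i}(1+t)^b(1-t)^{d-1-b},\qquad0\le i,b<d .
\]
Evaluate them at the points $(g_l,\tanh g_l)$, using $(1+\tanh g)/(1-\tanh g)=e^{2g}$. Up to row and column factors between $e^{-cd}$ and $e^{cd}$, we get the confluent Vandermonde matrix with entries $\binom li w_b^{\,l-i}$, where $w_b=e^{2b\tau}$. Its entries are at most $e^{cd\ln d}$. Its determinant has absolute value
\[
\prod_{b<b'}(w_{b'}-w_b)^{d^2}\ge(2\tau)^{d^4/2}.
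\]
By Cramer's rule, its inverse has entries at most $e^{cd^4\ln d}$. The same type of bound then holds for the $t$-derivatives of the Lagrange interpolants at the grid points, for $|t|\le2$. Since $\eta\le e^{-d^5}$, these interpolants are polynomials $\varphi_g$ of degree less than $2d$, indexed by the grid, such that for every grid point $g'$
\begin{equation}
\label{eq:lagrange}
\sum_g\bigl|\varphi_g(g',t)-\mathbf 1\{g=g'\}\bigr|\le\tfrac13
\qquad\text{whenever }|t-\tanh g'|\le3\eta .
\end{equation}

\emph{Counting.} Fix $F$, the coordinates outside $F$, and a grid in each coordinate of $F$. Let $\mathcal E$ be the set of points of the product grid that belong to the event with this $F$. Form the matrix
\[
\Psi(y,y')=\prod_{i\in F}\varphi_{y_i}\bigl(y'_i,t_i(y')\bigr),\qquad y,y'\in\mathcal E .
\]
By \eqref{eq:lagrange}, its diagonal entries are at least $(2/3)^{|F|}$. Its absolute column sums, and hence its eigenvalues in modulus, are at most $(4/3)^{|F|}$. Taking the trace gives $|\mathcal E|\le2^n\rank\Psi$.

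Each row of $\Psi$ lists the values of a polynomial of degree at most $2dn_0$ at the same points of $\mathcal V$. Therefore
\[
\rank\Psi\le2^{2m+n_0}(9d)^{7n_0/6}.
\]
The product grid has at least $d^{16n_0/9}$ points, and $16/9-7/6>1/2$. Averaging over the grid offsets and the other coordinates, and summing over $F$, proves the lemma.
\end{IEEEproof}

\subsection{The complexity as a function of the gap}
Lemma~\ref{lem:variance} bounds the quantity $\omega$ of Lemma~\ref{lem:gradient} on average:
\begin{equation}
\label{eq:omega}
\E^\circ\omega\le cn\,(K\eps/u+\sqrt\eps).
\end{equation}
We also need the following observation. An event of $\PP^\circ$-probability at least $1/2$ has $\QQ$-probability at least $\frac12e^{-3n}$ on $\{n_0\ge\theta n\}$. There are at most $2^T$ leaves. So for some context with $n_0\ge\theta n$ and some leaf, the event has probability at least
\begin{equation}
\label{eq:mass}
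2^{-T-1}e^{-3n}\ge c^{-N}
\end{equation}
in the setting of Lemmas~\ref{lem:minor} and~\ref{lem:tanh}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We may assume $T\le n\ln K$. Since $a<1$, \eqref{eq:omega} and Lemma~\ref{lem:gradient} give $\E^\circ\|\alpha\|^2\le\lambda^2n/2$, where $\lambda=\eps^\kappa$ and $\kappa>0$ depends only on $a$. By Markov's inequality and \eqref{eq:mass}, there are a context and a leaf for which, with probability at least $c^{-N}$,
\begin{equation}
\label{eq:relation}
x-\tanh y=G^{\sf T}\alpha\quad\text{for some }\alpha\text{ with }\|\alpha\|\le\lambda\sqrt n .
\end{equation}

Put $k=\lfloor n_0/12\rfloor$. Choose rows of $G$ greedily, each at distance more than $\lambda^{-1/2}$ from the span of those already chosen. If $k$ rows can be chosen, the Cauchy--Binet formula yields a minor of absolute value at least $2^{-n}\lambda^{-k/2}$. By Lemma~\ref{lem:minor}, this has probability at most
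\[
(cK)^N\lambda^{k/4}\le\exp\bigl(cn(\ln K)^2-\kappa nK/c\bigr),
\]
which is negligible compared with \eqref{eq:mass}.

Otherwise, every row is within $\lambda^{-1/2}$ of the span of fewer than $k$ chosen rows. Work modulo this span, and apply Maurey's sampling argument \cite{pisier}. Draw $k$ indices independently with probabilities $|\alpha_j|/\|\alpha\|_1$, and average the corresponding rows multiplied by $\|\alpha\|_1\operatorname{sign}\alpha_j$. The average has mean $G^{\sf T}\alpha$. Its root mean square error is at most
\[
\|\alpha\|_1\lambda^{-1/2}/\sqrt k\le\sqrt{\lambda Nn/k}\le\lambda^{1/3}\sqrt{n_0}.
\]
Hence \eqref{eq:relation} places $x-\tanh y$ within $\lambda^{1/3}\sqrt{n_0}$ of the span of at most $n_0/6$ rows.

Apply Lemma~\ref{lem:tanh} with $\eta=\lambda^{1/3}$ and $d=\lfloor K^{1/6}\rfloor$, and sum over the at most $2^N$ sets of rows. We obtain
\[
c^{-N}\le c^Nd^{-\theta n/2}.
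\]
Thus $2n+3T=N\ge c^{-1}n\ln K$, which proves the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:coarse}]
Now $a<1/2$, so \eqref{eq:omega} makes $\E^\circ\omega/(un)$ at most a positive power of $\eps$. Since $N\le5nK$, Lemma~\ref{lem:gradient} gives $\E^\circ\tr[(G^{\sf T}G)^{-1}]\le\lambda^2n/2$, with $\lambda=\eps^\kappa$ for some $\kappa=\kappa(a)>0$.

When this trace is at most $\lambda^2n$, the arithmetic--geometric mean inequality gives $\det(G^{\sf T}G)\ge(\theta/\lambda^2)^{n_0}$. By Cauchy--Binet, $G$ then has a minor of absolute value at least $c^{-N}\lambda^{-n_0}$. Comparing \eqref{eq:mass} with Lemma~\ref{lem:minor} gives $c^{-N}\le(cK)^N\lambda^{\theta n/2}$. Therefore $N\ln K\ge\kappa nK/c$.
\end{IEEEproof}

\subsection{Consequences for codes on graphs}
Suppose a message passing decoder spends a bounded number of arithmetic operations and comparisons on each message. Then $T$ is at most a constant times the number of messages sent. If the decoder tolerates the stated noise, both theorems therefore bound the number of messages per bit. The graph may contain cycles, punctured bits and accumulators, and the schedule may depend on the received word.

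The bounds also hold for decoders whose message-bit error rate is at most $\eps^2$. An outer code across many blocks is decoded for free in our model. By Fano's inequality and the coding theorem, it makes the block error probability vanish at a further rate loss below $\eps$.

\section{Codes that meet the bound}
\label{sec:upper}
\begin{theorem}
\label{thm:upper}
Take any channel as in Section~\ref{sec:notation}, and fix $a>1/2$. For all small $\eps$ and all $0\le u\le\eps^a$, there are codes with $n\to\infty$, rate at least $C-\eps$ and vanishing block error probability, whose decoders have $T\le cn\ln\ln\frac1\eps$. Without arithmetic nodes, $T\le cn\ln\frac1\eps$ suffices.
\end{theorem}

As in \cite{wd}, we use only $O(\ln K)$ stages of polarization. We must also pay for converting the inputs to likelihood ratios, and control the noise. It suffices to reach rate $C-O(\eps)$, since we can then rescale $\eps$ and decrease $a$ slightly.

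\begin{IEEEproof}
\emph{Quantization.} Suppose a bit has posterior log-odds $\Lambda$. Let the receiver keep only a value $\hat\Lambda\in[-2K,2K]$, computed from its observation and independent noise. Suppose that, with probability at least $1-\eps^2$, this value is within $2\sqrt\eps$ of $\Lambda$ clipped to $[-2K,2K]$. Then the information lost is $O(\eps)$.

Indeed, the loss is at most the mean divergence between the Bernoulli laws with log-odds $\Lambda$ and $\hat\Lambda$. This divergence is at most $(\Lambda-\hat\Lambda)^2/8$. It is $O(K\eps^2)$ when $\Lambda$ is clipped and $\hat\Lambda$ is accurate, and it never exceeds $2K+1$. Applying this to each channel output proves the last assertion of the theorem.

\emph{Polarization.} Merge the outputs with $y\ge K$ into one symbol, and those with $y\le-K$ into another. This loses $O(\eps)$ of capacity. Apply the polar transform \cite{arikan} to the resulting channel. The Bhattacharyya parameters along a random branch satisfy
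\[
Z^+=Z^2,\qquad Z\sqrt{2-Z^2}\le Z^-\le2Z-Z^2,\qquad
\E\sqrt{Z_j(1-Z_j)}\le\rho^j
\]
for an absolute constant $\rho<1$ \cite{gx}. Outside probability $\rho^{j/2}$, one of $Z_j$ and $1-Z_j^2$ is therefore at most $4\rho^j$. Each further step squares or reduces that quantity below its square with probability $1/2$, and at most doubles it otherwise.

Take $j'=\lfloor\frac j2\log_2\frac1\rho\rfloor$ further steps. Outside probability $e^{-j'/18}$, at least a third of them are squarings, and the quantity ends below $2^{-2^{j'/3}}$. Choose $j$ to be a large multiple of $\ln K$. We obtain an inner block length $b=2^{j+j'}$ with $K^3\le b\le K^c$. All but $b/K$ of its indices are \emph{good} ($Z\le\eps^2$) or \emph{bad} ($1-Z^2\le\eps^2$). A bad index has capacity at most $\eps$ \cite{arikan}.

We will use $O(b\ln b)$ arithmetic nodes per inner block. With probability at least $1-\eps^2$, all their errors satisfy $|\xi|\le K$. The error estimates below refer to this event.

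\emph{Likelihood ratios.} The merged symbols have known likelihood ratios. For the others, $O(\ln K)$ comparisons give $2y_i=2\hat y_i+\delta_i$, with $\hat y_i$ known and $|\delta_i|\le1/(2b)$. Put $\delta_i=0$ for merged symbols. It remains to evaluate $\sum_lf_l\delta_i^l$ for all $i$, where $f_l=1/l!$ for $l<b$ and $f_l=0$ otherwise. This sum is within $\eps^2$ of $e^{\delta_i}$.

We use transposed multipoint evaluation \cite{bls}. For a dyadic set $S$ of positions, let
\[
P_S(X)=\prod_{i\in S}(1-\delta_iX),\qquad
R_S(k)=\sum_lf_{l+k}\,[X^l]\frac1{P_S}\quad(0\le k<|S|).
\]
Then $R_{\{i\}}(0)$ is the required value. Compute the polynomials $P_S$ from the bottom up. For the whole block, $R_S$ is a linear function of
\[
1/P_S\equiv\prod_{k<\log_2b}\bigl(1+(1-P_S)^{2^k}\bigr)\pmod{X^b}.
\]
If $S$ has halves $S'$ and $S''$, then $R_{S'}(k)=\sum_iR_S(k+i)\,[X^i]P_{S''}$, which gives the remaining $R_S$ from the top down.

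Altogether there are $O(\ln b)$ layers of convolutions, each of total length $O(b)$. Fourier transforms are free, so each layer costs $O(b)$ multiplications. All exact intermediate coefficients are $O(1)$. Each layer multiplies the absolute error by at most $b^{O(1)}$ and adds at most $b^{O(1)}uK$. The final error is $b^{O(\ln b)}uK=u\eps^{-o(1)}$.

\emph{Successive decoding.} Run the polar recursion on likelihood ratios, with the maps $(1+LL')/(L+L')$ and $L^{\pm1}L'$. This costs $O(b\ln b)$ operations per block. In logarithmic coordinates, both maps are $1$-Lipschitz in each argument. Given correct earlier bits, every synthetic log-likelihood ratio is therefore computed within $u\eps^{-o(1)}+O(b\eps^2)\le\sqrt\eps$. Each divisor is a nonzero rational function of the error factors, so division by zero has probability zero.

Freeze the bad indices. For a good index, make one comparison with $1$. Its error probability is at most $e^{1/2}Z+\eps^2=O(\eps^2)$. For each other index, use $O(K)$ comparisons with exponentially spaced thresholds to quantize the log-likelihood ratio to step $\sqrt\eps$. There are at most $b/K$ such indices, so the total cost is $O(\ln K)$ per channel use. Every index loses $O(\eps)$ of its capacity.

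Finally, take many inner blocks, with random known frozen bits. Protect each unfrozen index by its own random outer code, and decode these codes in order, as in multilevel coding \cite{ih}. Given correct earlier levels, each outer code sees a memoryless channel with a digital output, and its decoding is free. The coding theorem and a union bound over the $b$ levels give rate $C-O(\eps)$ with vanishing error probability.
\end{IEEEproof}

\section{Discussions and Conclusions}
\label{sec:conclusions}
On every soft channel, the three theorems give
\[
\chi_{\eps^a}(\eps)=
\begin{cases}
\bigl(\log\frac1\eps\bigr)^{1-o(1)},&0\le a<1/2,\\[2pt]
\Theta\bigl(\log\log\frac1\eps\bigr),&1/2<a<1.
\end{cases}
\]
In both ranges, no choice of code or algorithm achieves capacity at bounded cost per bit. Multiplications become useful once their error variance falls below the gap, and they then reduce the cost exponentially.

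Three cases remain open. First, the lower bounds say nothing for $a\ge1$, and in particular for exact arithmetic. The loss occurs in the term $KV/u$ of Lemma~\ref{lem:gradient}, and we do not know whether a more precise decoder can do better. Second, Lemma~\ref{lem:tanh} uses the transcendence of $\tanh$. Theorem~\ref{thm:main} therefore does not cover decoders that are given the likelihood ratios themselves, or that evaluate exponentials at unit cost. Third, a channel with finitely many outputs has bounded complexity in our model, because digital processing is free. For the binary symmetric channel, Grover's question needs a model that charges for that processing.

\end{document}
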